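\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathscr{T}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Hs}{\tilde H^s(\Omega)}
\newcommand{\Zad}{\mathbb{Z}_{ad}}

\title{A short proof of the error estimates for fractional semilinear optimal control on Lipschitz polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Ot\'arola's finite element error estimates for a semilinear optimal control problem with the integral fractional Laplacian, $s\in(0,1)$, on a Lipschitz polytope in $\R^n$, $n\ge2$. We keep his hypotheses: twice differentiable data with a monotone nonlinearity, a second order sufficient condition, and discrete local solutions whose controls converge in $L^2$ and whose states are uniformly bounded. One compactness argument, applied to the optimality system, bounds the error by projection errors of the exact state and adjoint state. It treats piecewise constant and undiscretized controls together and needs no prior error analysis of the semilinear equation or its adjoint. The known regularity of the linear problem then gives, on shape regular meshes, the $L^2$ rate $h^{\min\{2s,1\}}$, with one factor $|\log h|$ when $s=\frac12$.
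\end{abstract}

\noindent\textbf{Key words.} optimal control, integral fractional Laplacian, semilinear equations, finite elements, Ritz projection, a priori error estimates.

\smallskip
\noindent\textbf{AMS subject classifications.} 35R11, 49M25, 65N15, 65N30.

\section{Introduction}

This note concerns the finite element approximation of a nonconvex optimal control problem for fractional diffusion. Let $\Omega\subset\R^n$, $n\ge2$, be an open and bounded Lipschitz polytope, and fix $s\in(0,1)$, $\alpha>0$, and real numbers $\mathfrak a<\mathfrak b$. The problem is to minimize
\begin{equation}\label{eq:cost}
J(u,z):=\int_\Omega L(x,u(x))\,\mathrm dx+\frac\alpha2\int_\Omega z(x)^2\,\mathrm dx
\end{equation}
among the pairs that satisfy
\begin{equation}\label{eq:constraints}
(-\Delta)^su+a(\cdot,u)=z\ \text{ in }\Omega,\qquad u=0\ \text{ in }\R^n\setminus\Omega,\qquad \mathfrak a\le z\le\mathfrak b\ \text{ a.e. in }\Omega.
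\end{equation}
Here $(-\Delta)^s$ is the \emph{integral} fractional Laplacian. The conditions on $a$ and $L$ are listed in section~\ref{sec:assumptions}.

For this operator, error estimates in the linear--quadratic case are found in \cite{DGO}. The semilinear problem is analyzed in \cite{AW,O22} and a sparse variant in \cite{BFOQ}. The main result of Ot\'arola \cite[Theorems 7.4 and 7.7]{O23} concerns a local solution $\bar z$ that satisfies a second order sufficient condition and discrete local solutions $\bar z_\T\to\bar z$ with uniformly bounded states. For piecewise constant controls, and for the variational discretization of \cite{Hinze}, it states that
\begin{equation}\label{eq:known}
\|\bar z-\bar z_\T\|_{L^2(\Omega)}\lesssim h_\T^{2\vartheta}|\log h_\T|^{2\upsilon},\qquad \vartheta:=\min\{s,\tfrac12\}.
\end{equation}
The exponent $\upsilon$ is $\frac12+\zeta$, $\frac32+\zeta$, or $\frac12$ according as $s<\frac12$, $s=\frac12$, or $s>\frac12$, where $\zeta>0$ comes from a regularity estimate.

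The proof in \cite{O23} follows the established route for nonconvex control problems; see \cite{ACT,CMT} and the abstract theorem of Casas and Tr\"oltzsch \cite{CT}. That route works with the reduced cost $j$. It needs a lower bound for $j''$ at controls between $\bar z$ and $\bar z_\T$, and finite element estimates for the state and adjoint equations that are uniform in the control. We subtract the two optimality systems instead. Under the hypotheses of \cite{O23}, this has the following consequences.

\begin{enumerate}
\item \emph{One argument for both schemes.} Theorem~\ref{thm:reduction} bounds the error by projection errors of two fixed functions, the optimal state and adjoint state. The proof applies one elementary linear lemma twice. It uses no error estimates for semilinear equations, no states or adjoint states of intermediate controls, no continuity of $j''$, no enlarged critical cone, and no regularity of $\bar z$.
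\item \emph{Convergence rates.} Theorem~\ref{thm:main} gives \eqref{eq:known}, and the accompanying bounds for the state and adjoint state, for all $n\ge2$ and $s\in(0,1)$. The logarithm disappears if $s\ne\frac12$ and has exponent one if $s=\frac12$.
\item \emph{Graded meshes.} For the semidiscrete scheme, with H\"older data, an exterior ball condition, and $s\ge n/(4(n-1))$, Theorem~\ref{thm:graded} recovers the higher rate of \cite[Theorem 7.8]{O23}. The uniform H\"older bounds on the discrete solutions assumed there are not needed.
\end{enumerate}

Several ideas are borrowed. Normalizing the control error and showing that its weak limit is a critical direction is the device of \cite{CMT,CT}, also used in \cite{O22,O23}. Reducing a nonlinear approximation problem to a linear one at the exact solution goes back to Brezzi, Rappaz, and Raviart \cite{BRR}; see \cite{BLS} for a nonsmooth version. Deducing stability from uniqueness for a linearized optimality system is familiar from the theory of strong metric subregularity \cite{DR,JOV}. Comparisons with Ritz projections in linear--quadratic control appear in \cite{GKVW}. Our contribution is to combine these ideas so that the intermediate theory can be omitted. No result of \cite{O23} is used. Like that paper, we take the first order conditions from \cite{O22} and the regularity of the linear problem from \cite{BN}.

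\section{Notation and preliminaries}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. A subscript $u$ denotes differentiation in the second variable, and $a(v)$ abbreviates $a(\cdot,v(\cdot))$, with the same convention for $L$ and for derivatives. Constants hidden in $\lesssim$ are independent of the mesh. We set $\kappa:=1$ if $s=\frac12$ and $\kappa:=0$ otherwise.

\subsection{Function spaces}

Let $\hat v$ be the unitary Fourier transform of $v$, and let $H^t(\R^n)$ carry the norm $\|(1+|\xi|^2)^{t/2}\hat v\|_{L^2(\R^n)}$. The space $\Hs$ consists of the functions in $H^s(\R^n)$ that vanish outside $\Omega$. It is compactly embedded in $L^2(\Omega)$. For $0<\sigma<2$, the Besov space $B^\sigma:=B^\sigma_{2,\infty}(\R^n)$ has the norm
\[
\|v\|_{B^\sigma}:=\sup_{\lambda>0}\ \lambda^{\sigma}\inf_{v=v_0+v_1}\left(\|v_0\|_{L^2(\R^n)}+\lambda^{-2}\|v_1\|_{H^2(\R^n)}\right).
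\]
We only need the following immediate consequence of this definition:
\begin{equation}\label{eq:tail}
\|\hat v\|_{L^2(\{|\xi|>\lambda\})}\le\lambda^{-\sigma}\|v\|_{B^\sigma}\qquad\forall\lambda>0.
\end{equation}

\subsection{The fractional Laplace operator}

The bilinear form of $(-\Delta)^s$ and its energy norm are
\[
\A(v,w):=\int_{\R^n}|\xi|^{2s}\,\hat v\,\overline{\hat w}\,\mathrm d\xi,\qquad\|v\|_s:=\A(v,v)^{1/2}.
\]
On $\Hs$, this norm is equivalent to that of $H^s(\R^n)$. Given $0\le c\in L^\infty(\Omega)$ and $f\in L^2(\Omega)$, let $G_cf\in\Hs$ be the unique solution of
\[
\A(G_cf,w)+(c\,G_cf,w)=(f,w)\qquad\forall w\in\Hs.
\]
The operator $G_c$ is bounded and self-adjoint on $L^2(\Omega)$. The next result is due to Borthagaray and Nochetto \cite[Theorem 1.1]{BN} and holds on every bounded Lipschitz domain.

\begin{proposition}[linear regularity]\label{pro:regularity}
Let $f\in L^2(\Omega)$. If $s\ne\frac12$, then $\|G_0f\|_{B^{s+\vartheta}}\lesssim\|f\|$. If $s=\frac12$, then $\|G_0f\|_{B^{1-\epsilon}}\lesssim\epsilon^{-1/2}\|f\|$ for $0<\epsilon<1$. The constants depend only on $\Omega$, $n$, and $s$.
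\end{proposition}

\subsection{Assumptions}\label{sec:assumptions}

Throughout, $a,L:\Omega\times\R\to\R$ are Carath\'eodory functions, twice continuously differentiable in the second variable, with the following properties.
\begin{itemize}
\item[(A)] $a_u\ge0$, $L(\cdot,0)\in L^1(\Omega)$, and $a(\cdot,0),L_u(\cdot,0)\in L^2(\Omega)\cap L^r(\Omega)$ for some $r>n/(2s)$.
\item[(B)] For every $m>0$, the functions $a_u(x,\cdot)$, $a_{uu}(x,\cdot)$, and $L_{uu}(x,\cdot)$ are bounded on $[-m,m]$, and $a_{uu}(x,\cdot)$ is Lipschitz there, uniformly for a.e.\ $x\in\Omega$.
\end{itemize}
These restate the conditions on the data in \cite[Theorems 7.4 and 7.7]{O23}. In particular, the bound on $L_{uu}$ is the local Lipschitz continuity of $L_u$, uniform in $x$, that is used there.

\section{The optimal control problem}

Let $\Zad:=\{z\in L^2(\Omega):\mathfrak a\le z\le\mathfrak b\text{ a.e.}\}$. Each $z\in\Zad$ has a unique state $u\in\Hs\cap L^\infty(\Omega)$ \cite[Theorem 3.1]{O22}, and we put $j(z):=J(u,z)$. We fix a local minimizer $\bar z$ of $j$ over $\Zad$ in the sense of $L^2(\Omega)$.

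\subsection{First order conditions}

By \cite[Theorem 4.4]{O22}, the state $\bar u$ and adjoint state $\bar p$ of $\bar z$ belong to $\Hs\cap L^\infty(\Omega)$ and satisfy
\begin{align}
\A(\bar u,w)+(a(\bar u),w)&=(\bar z,w)&&\forall w\in\Hs,\label{eq:state}\\
\A(\bar p,w)+(a_u(\bar u)\bar p,w)&=(L_u(\bar u),w)&&\forall w\in\Hs,\label{eq:adjoint}\\
(\bar{\mathfrak p},z-\bar z)&\ge0&&\forall z\in\Zad,\label{eq:vi}
\end{align}
where $\bar{\mathfrak p}:=\bar p+\alpha\bar z$.

\subsection{Second order conditions}

Consider the closed convex cone
\[
K:=\{v\in L^2(\Omega):\ v\ge0\text{ a.e. on }\{\bar z=\mathfrak a\},\ \ v\le0\text{ a.e. on }\{\bar z=\mathfrak b\}\}.
\]
The \emph{critical cone} $C_{\bar z}$ consists of the $v\in K$ that vanish a.e.\ on $\{\bar{\mathfrak p}\ne0\}$. By \eqref{eq:vi}, $\bar z=\mathfrak a$ a.e.\ on $\{\bar{\mathfrak p}>0\}$ and $\bar z=\mathfrak b$ a.e.\ on $\{\bar{\mathfrak p}<0\}$. Hence $\bar{\mathfrak p}v\ge0$ a.e.\ for every $v\in K$, and so
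\begin{equation}\label{eq:cone}
C_{\bar z}=\{v\in K:(\bar{\mathfrak p},v)=0\}.
\end{equation}
Define the bounded functions $\bar c:=a_u(\bar u)$ and $\bar b:=L_{uu}(\bar u)-\bar p\,a_{uu}(\bar u)$. The second variation of $j$ at $\bar z$ is the quadratic form
\begin{equation}\label{eq:hessian}
j''(\bar z)v^2=\alpha\|v\|^2+(\bar b\,G_{\bar c}v,G_{\bar c}v),\qquad v\in L^2(\Omega);
\end{equation}
see \cite[section 4]{O22}. For our purposes \eqref{eq:hessian} can be taken as a definition. The \emph{second order sufficient condition} is
\begin{equation}\label{eq:ssc}
j''(\bar z)v^2>0\qquad\forall v\in C_{\bar z}\setminus\{0\}.
\end{equation}

\section{Finite element approximation of linear problems}

Let $\{\T\}$ be a shape regular family of conforming simplicial meshes of $\bar\Omega$, and let $h_\T$ be the largest element diameter in $\T$. Only fine meshes matter, so we suppose that $h_\T\le e^{-4}$. The space $\V(\T)\subset\Hs$ consists of the continuous piecewise linear functions that vanish on $\partial\Omega$, extended by zero. Let $R_\T$ be the Ritz projection, that is, the $\A$-orthogonal projection of $\Hs$ onto $\V(\T)$. Let $\Pi_\T$ be the $L^2(\Omega)$-orthogonal projection onto piecewise constants. Finally, set
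\[
\eta_\T:=h_\T^{\vartheta}|\log h_\T|^{\kappa/2}.
\]

\subsection{Error estimates}

The first lemma is a routine consequence of Proposition~\ref{pro:regularity}; compare \cite[Theorem 3.5 and Proposition 3.8]{BLN}. We include the proof in order to track the logarithm.

\begin{lemma}[projection errors]\label{lem:projection}
Let $f\in L^2(\Omega)$, $y=G_0f$, and $w\in\Hs$. Then
\begin{equation}\label{eq:projection}
\|y-\Pi_\T y\|\lesssim\eta_\T^2\|f\|,\qquad
\|y-R_\T y\|_s\lesssim\eta_\T\|f\|,\qquad
\|w-R_\T w\|\lesssim\eta_\T\|w-R_\T w\|_s.
\end{equation}
\end{lemma}

\begin{proof}
Let $\|f\|=1$, $h=h_\T$, and $\ell=|\log h|^\kappa$. Put $\sigma=s+\vartheta$ if $s\ne\frac12$ and $\sigma=1-1/\ell\in[\frac34,1)$ if $s=\frac12$. Then $\|y\|_{B^\sigma}^2\lesssim\ell$ and $h^\sigma\lesssim h^{s+\vartheta}$. Split $y=y_0+y_1$, where $\hat y_0$ is the part of $\hat y$ on $\{|\xi|>1/h\}$. Summing \eqref{eq:tail} over dyadic annuli gives
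\[
\|y_0\|_{H^t(\R^n)}^2\lesssim\ell\sum_{k\ge0}(2^k/h)^{2(t-\sigma)},\qquad
\|y_1\|_{H^t(\R^n)}^2\lesssim1+\ell\sum_{1\le2^k\le1/h}2^{2k(t-\sigma)}.
\]
We use the first sum with $t\in\{0,s\}$ and the second with $t=2$. These sums are geometric, with ratios bounded away from one, and are $O(h^{2(\sigma-t)})$. For $t=1$ the second sum is $O(h^{4s-2})$, $O(\ell)$, or $O(1)$ according as $s<\frac12$, $s=\frac12$, or $s>\frac12$. Therefore
\[
h^{-s}\|y_0\|_{L^2(\R^n)}+\|y_0\|_{H^s(\R^n)}+h^{2-s}\|y_1\|_{H^2(\R^n)}\lesssim\eta_\T,
\qquad h\|y_1\|_{H^1(\R^n)}\lesssim\eta_\T^2.
\]
Since $h^s\le\eta_\T$, the Poincar\'e inequality on each element gives $\|y-\Pi_\T y\|\lesssim\|y_0\|+h\|\nabla y_1\|\lesssim\eta_\T^2$.

To restore the exterior condition, let $E$ be Stein's extension operator for the Lipschitz open set $D=\R^n\setminus\bar\Omega$, which is bounded from $H^k(D)$ to $H^k(\R^n)$ for all integers $k\ge0$ \cite[Chapter VI, Theorem 5]{Stein}. Set $Qv:=v-E(v|_D)$. Then $Q$ is bounded on $L^2(\R^n)$, on $H^2(\R^n)$, and by interpolation on $H^s(\R^n)$. Moreover, $Qv$ vanishes outside $\Omega$, and $y=Qy=Qy_0+Qy_1$. The Scott--Zhang interpolant $y_\T\in\V(\T)$ of $Qy_1\in H^2(\Omega)\cap H^1_0(\Omega)$ satisfies $\|Qy_1-y_\T\|_{H^k(\Omega)}\lesssim h^{2-k}\|Qy_1\|_{H^2(\Omega)}$ for $k=0,1$ \cite{SZ}. H\"older's inequality in $\xi$ gives $\|v\|_s\le\|v\|^{1-s}\|\nabla v\|^s$ on $H^1_0(\Omega)$. Hence
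\[
\|y-R_\T y\|_s\le\|Qy_0\|_s+\|Qy_1-y_\T\|_s\lesssim\|y_0\|_{H^s(\R^n)}+h^{2-s}\|y_1\|_{H^2(\R^n)}\lesssim\eta_\T.
\]

The third bound follows by the Aubin--Nitsche argument: if $\rho=w-R_\T w$, then $\|\rho\|^2=\A(\rho,G_0\rho-R_\T G_0\rho)\lesssim\eta_\T\|\rho\|_s\|\rho\|$.
\end{proof}

\subsection{A convergence property}

\begin{lemma}[stability and convergence]\label{lem:linear}
Fix $M>0$. Let $e_\T\in\Hs$, $g_\T\in L^2(\Omega)$, and $c_\T\in L^\infty(\Omega)$ satisfy $0\le c_\T\le M$ and
\begin{equation}\label{eq:linear}
\A(e_\T,w)+(c_\T e_\T,w)=(g_\T,w)\qquad\forall w\in\V(\T).
\end{equation}
Put $\delta_\T:=\|e_\T-R_\T e_\T\|$.
\begin{itemize}
\item[\rm(i)] We have $\|e_\T\|+\|R_\T e_\T\|_s\lesssim\|g_\T\|+\delta_\T$.
\item[\rm(ii)] If, along a sequence of meshes, $h_\T\to0$, $\delta_\T\to0$, $c_\T\to c$ a.e., and $g_\T\rightharpoonup g$ in $L^2(\Omega)$, then $e_\T\to G_cg$ in $L^2(\Omega)$.
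\end{itemize}
\end{lemma}

\begin{proof}
Take $w=R_\T e_\T$ in \eqref{eq:linear}. Since $c_\T\ge0$,
\[
\|w\|_s^2\le(g_\T-c_\T(e_\T-w),w)\lesssim(\|g_\T\|+M\delta_\T)\|w\|_s.
\]
Together with $\|e_\T\|\le\|w\|+\delta_\T$, this proves (i).

In (ii), $R_\T e_\T$ is bounded in $\Hs$ by (i). Every subsequence thus has a further subsequence along which $R_\T e_\T$ converges to some $e$, weakly in $\Hs$ and strongly in $L^2(\Omega)$. Then $e_\T\to e$ and, by dominated convergence, $c_\T e_\T\to ce$ in $L^2(\Omega)$. For $w\in\Hs$ we have $R_\T w\to w$ in $L^2(\Omega)$ by \eqref{eq:projection}. We may therefore pass to the limit in
\[
\A(R_\T e_\T,w)=\A(e_\T,R_\T w)=(g_\T-c_\T e_\T,R_\T w)
\]
and find $e=G_cg$. The limit does not depend on the subsequence, which proves (ii).
\end{proof}

\section{Finite element approximation of the control problem}

\subsection{The two schemes}

Let $P_\T:=\Pi_\T$ for the \emph{fully discrete} scheme, and let $P_\T$ be the identity for the \emph{semidiscrete} scheme. In both cases $P_\T$ is an orthogonal projection in $L^2(\Omega)$ that maps $\Zad$ into itself and converges strongly to the identity as $h_\T\to0$. The discrete problem is to minimize $J$ over $\V(\T)\times P_\T\Zad$ subject to the Galerkin form of the state equation. This constraint is a finite system with a positive definite Jacobian in the state. A local solution $\bar z_\T$ therefore satisfies, with $\bar u_\T,\bar p_\T\in\V(\T)$, the usual first order conditions
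\begin{align}
\A(\bar u_\T,w)+(a(\bar u_\T),w)&=(\bar z_\T,w)&&\forall w\in\V(\T),\label{eq:state_h}\\
\A(\bar p_\T,w)+(a_u(\bar u_\T)\bar p_\T,w)&=(L_u(\bar u_\T),w)&&\forall w\in\V(\T),\label{eq:adjoint_h}\\
(\bar p_\T+\alpha\bar z_\T,z-\bar z_\T)&\ge0&&\forall z\in P_\T\Zad.\label{eq:vi_h}
\end{align}
Taking $z=P_\T\bar z$ in \eqref{eq:vi_h} and using $P_\T\bar z_\T=\bar z_\T$, we obtain for both schemes
\begin{equation}\label{eq:vi_tested}
(P_\T\bar p_\T+\alpha\bar z_\T,\bar z_\T-\bar z)\le0.
\end{equation}
As in \cite[section 7]{O23}, we consider a sequence of discrete local solutions such that
\begin{equation}\label{eq:sequence}
\|\bar z_\T-\bar z\|\to0\ \text{ as }h_\T\to0,\qquad\sup_\T\|\bar u_\T\|_{L^\infty(\Omega)}<\infty.
\end{equation}

\subsection{Error estimates}

We compare the error with
\[
\E_\T:=\|\bar u-R_\T\bar u\|+\|\bar p-R_\T\bar p\|+\|\bar p-P_\T\bar p\|,
\]
a quantity in which the discrete solutions do not appear.

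\begin{theorem}[reduction to projection errors]\label{thm:reduction}
Assume {\rm(A)}, {\rm(B)}, \eqref{eq:ssc}, and \eqref{eq:sequence}. For either scheme there is $h_\star>0$ such that, whenever $h_\T\le h_\star$,
\begin{equation}\label{eq:reduction}
\|\bar z_\T-\bar z\|+\|\bar u_\T-R_\T\bar u\|_s+\|\bar p_\T-R_\T\bar p\|_s\lesssim\E_\T.
\end{equation}
\end{theorem}

\begin{proof}
Write $e_u=\bar u_\T-\bar u$, $e_p=\bar p_\T-\bar p$, $e_z=\bar z_\T-\bar z$, and $t_\T=\|e_z\|$.

\emph{Step} 1: \emph{the error equations.} Subtract \eqref{eq:state} from \eqref{eq:state_h} and \eqref{eq:adjoint} from \eqref{eq:adjoint_h}. For all $w\in\V(\T)$,
\begin{equation}\label{eq:errors}
\A(e_u,w)+(c_\T e_u,w)=(e_z,w),\qquad
\A(e_p,w)+(d_\T e_p,w)=(b_\T e_u,w),
\end{equation}
where $d_\T:=a_u(\bar u_\T)$ and
\[
c_\T:=\int_0^1a_u(\bar u+\tau e_u)\,\mathrm d\tau,\qquad
b_\T:=\int_0^1\left[L_{uu}(\bar u+\tau e_u)-\bar p\,a_{uu}(\bar u+\tau e_u)\right]\mathrm d\tau.
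\]
These coefficients are uniformly bounded by (B), \eqref{eq:sequence}, and $\bar u,\bar p\in L^\infty(\Omega)$. Moreover, $c_\T,d_\T\ge0$. Since $e_u-R_\T e_u=R_\T\bar u-\bar u$, and likewise for $e_p$, Lemma~\ref{lem:linear} applies to both equations with $\delta_\T\le\E_\T$. Using part (i) first for $e_u$ and then for $e_p$, we get
\begin{equation}\label{eq:stability}
\|e_u\|+\|R_\T e_u\|_s+\|R_\T e_p\|_s\lesssim t_\T+\E_\T.
\end{equation}
It remains to show that $t_\T\lesssim\E_\T$ on all sufficiently fine meshes.

\emph{Step} 2: \emph{normalization.} If this fails, there is a sequence of meshes with $h_\T\to0$, $t_\T>0$, and $\E_\T/t_\T\to0$. By \eqref{eq:sequence} and \eqref{eq:stability}, $t_\T\to0$ and $\|e_u\|\to0$. After passing to a subsequence, $e_u\to0$ a.e.\ and the unit vectors $v_\T:=e_z/t_\T\in K$ converge weakly in $L^2(\Omega)$ to some $v\in K$ with $\|v\|\le1$. In particular, $c_\T\to\bar c$, $d_\T\to\bar c$, and $b_\T\to\bar b$ a.e.

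Divide \eqref{eq:errors} by $t_\T$. Lemma~\ref{lem:linear}(ii), applied to the first equation, gives $e_u/t_\T\to\phi:=G_{\bar c}v$ in $L^2(\Omega)$, and hence $b_\T e_u/t_\T\to\bar b\phi$. Applied to the second, it gives $e_p/t_\T\to\psi:=G_{\bar c}(\bar b\phi)$. Consequently,
\begin{equation}\label{eq:q}
q_\T:=\frac{P_\T\bar p_\T-\bar p}{t_\T}=P_\T\frac{e_p}{t_\T}+\frac{P_\T\bar p-\bar p}{t_\T}\to\psi\quad\text{in }L^2(\Omega).
\end{equation}

\emph{Step} 3: \emph{the contradiction.} We have $P_\T\bar p_\T+\alpha\bar z_\T=\bar{\mathfrak p}+t_\T(q_\T+\alpha v_\T)$. The inequalities \eqref{eq:vi}, with $z=\bar z_\T$, and \eqref{eq:vi_tested} therefore read
\[
0\le(\bar{\mathfrak p},v_\T)\le-t_\T\left[\alpha+(q_\T,v_\T)\right].
\]
The bracket is thus nonpositive, and by \eqref{eq:q} it converges to $\alpha+(\psi,v)$. Since $t_\T\to0$, we conclude that
\[
(\bar{\mathfrak p},v)=0,\qquad\alpha+(\psi,v)\le0.
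\]
The first relation and \eqref{eq:cone} give $v\in C_{\bar z}$. The second gives $v\ne0$ and, because $G_{\bar c}$ is self-adjoint,
\[
j''(\bar z)v^2=\alpha\|v\|^2+(\psi,v)\le\alpha+(\psi,v)\le0.
\]
This contradicts \eqref{eq:ssc}.
\end{proof}

The main result now follows from the linear estimates.

\begin{theorem}[error estimates]\label{thm:main}
Let $n\ge2$, $s\in(0,1)$, and let $\Omega$ be a bounded Lipschitz polytope. Assume {\rm(A)}, {\rm(B)}, \eqref{eq:ssc}, and \eqref{eq:sequence}. For either scheme there is $h_\star>0$ such that, whenever $h_\T\le h_\star$,
\begin{align*}
\|\bar z-\bar z_\T\|+\|\bar u-\bar u_\T\|+\|\bar p-\bar p_\T\|&\lesssim h_\T^{2\vartheta}|\log h_\T|^{\kappa},\\
\|\bar u-\bar u_\T\|_s+\|\bar p-\bar p_\T\|_s&\lesssim h_\T^{\vartheta}|\log h_\T|^{\kappa/2}.
\end{align*}
Here $\vartheta=\min\{s,\frac12\}$, $\kappa=1$ if $s=\frac12$, and $\kappa=0$ otherwise.
\end{theorem}

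\begin{proof}
By \eqref{eq:state} and \eqref{eq:adjoint},
\begin{equation}\label{eq:representation}
\bar u=G_0\big(\bar z-a(\bar u)\big),\qquad\bar p=G_0\big(L_u(\bar u)-a_u(\bar u)\bar p\big).
\end{equation}
Both arguments of $G_0$ belong to $L^2(\Omega)$ by (A), (B), and the boundedness of $\bar u$. Lemma~\ref{lem:projection} then gives $\E_\T\lesssim\eta_\T^2$ and $\|\bar u-R_\T\bar u\|_s+\|\bar p-R_\T\bar p\|_s\lesssim\eta_\T$. Combine these bounds with \eqref{eq:reduction} and the triangle inequality.
\end{proof}

\begin{remark}[comparison with earlier estimates]
Since $\kappa\le1\le2\upsilon$, Theorem~\ref{thm:main} contains \cite[Theorems 7.4, 7.5, and 7.7]{O23}. The smaller power of the logarithm comes from using the Besov estimate of \cite{BN} directly, without passing to Sobolev norms. The two conditions in \eqref{eq:sequence} are hypotheses of those theorems as well, and we do not remove them. As in \cite{O23}, the threshold $h_\star$ is not explicit.
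\end{remark}

\subsection{Error estimates on graded meshes}

Suppose now that $\Omega$ satisfies an exterior ball condition. Let $\mu=n/(n-1)$ and consider shape regular meshes, indexed by a parameter $h$, whose element diameters obey
\begin{equation}\label{eq:graded}
h_T\lesssim h^\mu\ \text{ if }T\cap\partial\Omega\ne\emptyset,\qquad
h_T\lesssim h\operatorname{dist}(T,\partial\Omega)^{(\mu-1)/\mu}\ \text{ otherwise}.
\end{equation}
We use two linear results on which \cite{O23} also relies. If $f\in L^\infty(\Omega)$, then $G_0f\in C^s(\R^n)$ \cite[Proposition 1.1]{RS}. If $f\in C^\beta(\bar\Omega)$ with $\beta>0$ and $\beta\ge\mu/2-s$, then \cite[Theorem 3.5]{BLN}
\begin{equation}\label{eq:graded_linear}
\|G_0f-R_\T G_0f\|_s\lesssim h^{\mu/2}|\log h|^{1+\kappa}\|f\|_{C^\beta(\bar\Omega)}.
\end{equation}

\begin{theorem}[error estimate on graded meshes]\label{thm:graded}
In addition to the hypotheses of Theorem~\ref{thm:main}, assume an exterior ball condition, \eqref{eq:graded}, and $s\ge n/(4(n-1))$. Let $\beta>0$ satisfy $\mu/2-s\le\beta\le s$. Suppose that for each $g\in\{a,a_u,L_u\}$ and $m>0$ there is $C_m$ such that
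\begin{equation}\label{eq:holder}
|g(x,v)-g(y,w)|\le C_m\left(|x-y|^\beta+|v-w|\right)\qquad\forall x,y\in\bar\Omega,\quad v,w\in[-m,m].
\end{equation}
Then, for the semidiscrete scheme and all sufficiently small $h$,
\[
\|\bar z-\bar z_\T\|\lesssim h^{\frac{n}{2(n-1)}+\vartheta}|\log h|^{1+\frac32\kappa}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:holder}, both arguments of $G_0$ in \eqref{eq:representation} are bounded, so $\bar u,\bar p\in C^s(\R^n)$. By \eqref{eq:vi}, $\bar z=\min\{\mathfrak b,\max\{\mathfrak a,-\bar p/\alpha\}\}\in C^s(\bar\Omega)$. Since $\beta\le s$, a second use of \eqref{eq:holder} shows that both arguments belong to $C^\beta(\bar\Omega)$. Now $P_\T$ is the identity and $h_\T\lesssim h$. The third bound in \eqref{eq:projection} and \eqref{eq:graded_linear} thus give
\[
\E_\T\lesssim h^\vartheta|\log h|^{\kappa/2}\cdot h^{\mu/2}|\log h|^{1+\kappa},
\]
and Theorem~\ref{thm:reduction} completes the proof.
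\end{proof}

\begin{thebibliography}{99}

\bibitem{AW} H.~Antil and M.~Warma, \emph{Optimal control of fractional semilinear PDEs}, ESAIM Control Optim. Calc. Var., 26 (2020); arXiv:1712.04336.

\bibitem{ACT} N.~Arada, E.~Casas, and F.~Tr\"oltzsch, \emph{Error estimates for the numerical approximation of a semilinear elliptic control problem}, Comput. Optim. Appl., 23 (2002), pp.~201--229.

\bibitem{BLS} J.~Berry, O.~Ley, and F.~J. Silva, \emph{A nonsmooth extension of the Brezzi--Rappaz--Raviart approximation theorem via metric regularity techniques and applications to nonlinear PDEs}, arXiv:2507.05774.

\bibitem{BFOQ} F.~Bersetche, F.~Fuica, E.~Ot\'arola, and D.~Quero, \emph{Fractional, semilinear, and sparse optimal control: a priori error bounds}, arXiv:2312.08335.

\bibitem{BLN} J.~P. Borthagaray, D.~Leykekhman, and R.~H. Nochetto, \emph{Local energy estimates for the fractional Laplacian}, SIAM J. Numer. Anal., 59 (2021), pp.~1918--1947; arXiv:2005.03786.

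\bibitem{BN} J.~P. Borthagaray and R.~H. Nochetto, \emph{Besov regularity for the Dirichlet integral fractional Laplacian in Lipschitz domains}, J. Funct. Anal., 284 (2023), 109829; arXiv:2110.02801, whose numbering we follow.

\bibitem{BRR} F.~Brezzi, J.~Rappaz, and P.-A. Raviart, \emph{Finite dimensional approximation of nonlinear problems. Part I: Branches of nonsingular solutions}, Numer. Math., 36 (1980), pp.~1--25.

\bibitem{CMT} E.~Casas, M.~Mateos, and F.~Tr\"oltzsch, \emph{Error estimates for the numerical approximation of boundary semilinear elliptic control problems}, Comput. Optim. Appl., 31 (2005), pp.~193--219.

\bibitem{CT} E.~Casas and F.~Tr\"oltzsch, \emph{A general theorem on error estimates with application to a quasilinear elliptic optimal control problem}, Comput. Optim. Appl., 53 (2012), pp.~173--206.

\bibitem{DGO} M.~D'Elia, C.~Glusa, and E.~Ot\'arola, \emph{A priori error estimates for the optimal control of the integral fractional Laplacian}, SIAM J. Control Optim., 57 (2019), pp.~2775--2798.

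\bibitem{DR} A.~L. Dontchev and R.~T. Rockafellar, \emph{Implicit Functions and Solution Mappings}, 2nd ed., Springer, New York, 2014.

\bibitem{GKVW} F.~Gaspoz, C.~Kreuzer, A.~Veeser, and W.~Wollner, \emph{Quasi-best approximation in optimization with PDE constraints}, Inverse Problems, 36 (2020); arXiv:1904.07049.

\bibitem{Hinze} M.~Hinze, \emph{A variational discretization concept in control constrained optimization: the linear-quadratic case}, Comput. Optim. Appl., 30 (2005), pp.~45--61.

\bibitem{JOV} N.~A. Jork, N.~P. Osmolovskii, and V.~M. Veliov, \emph{Strong metric (sub)regularity in optimal control}, arXiv:2409.19452.

\bibitem{O22} E.~Ot\'arola, \emph{Fractional semilinear optimal control: optimality conditions, convergence, and error analysis}, arXiv:2007.13848; journal version published in 2022, MR4358465.

\bibitem{O23} E.~Ot\'arola, \emph{Error estimates for fractional semilinear optimal control on Lipschitz polytopes}, Appl. Math. Optim., 88 (2023); arXiv:2206.12023, whose numbering we follow.

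\bibitem{RS} X.~Ros-Oton and J.~Serra, \emph{The Dirichlet problem for the fractional Laplacian: regularity up to the boundary}, J. Math. Pures Appl., 101 (2014), pp.~275--302.

\bibitem{SZ} L.~R. Scott and S.~Zhang, \emph{Finite element interpolation of nonsmooth functions satisfying boundary conditions}, Math. Comp., 54 (1990), pp.~483--493.

\bibitem{Stein} E.~M. Stein, \emph{Singular Integrals and Differentiability Properties of Functions}, Princeton University Press, Princeton, 1970.

\end{thebibliography}
\end{document}
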